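\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\deq}{\triangleq}
\newcommand{\po}{\mathsf{po}}
\newcommand{\imm}{\mathsf{imm}}
\newcommand{\poloc}{\mathsf{poloc}}
\newcommand{\rf}{\mathsf{rf}}
\newcommand{\rfe}{\mathsf{rfe}}
\newcommand{\rfi}{\mathsf{rfi}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\fr}{\mathsf{fr}}
\newcommand{\ow}{\mathsf{ow}}
\newcommand{\hb}{\mathsf{hb}}
\newcommand{\acy}{\mathsf{acyclic}}
\newcommand{\irr}{\mathsf{irreflexive}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bbV}{\mathbb{V}}

\title{On partial orders versus clocks in symbolic encodings of weak memory concurrency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

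\begin{abstract}
Bounded model checkers for weak memory translate a loop-free program with $N$ events into a formula. Horn and Kroening reduced its size from cubic to quadratic for one memory model. This paper asks how small the formula can be. We show that every model given by acyclicity and irreflexivity axioms on regular expressions has an encoding of size $O(N\log N)$ in the theory of partial orders. This is optimal if values are uninterpreted and the model allows all sequentially consistent executions. Tools, however, usually replace the partial order by integer clocks or by bits. For these we prove a decidable dichotomy over the coherent models that forbid a star-free set of litmus cycles. Call a cycle \emph{isolated} if it is forbidden while all its proper powers are allowed. A model with finitely many isolated cycles has SAT encodings of size $O(N^{2-\varepsilon})$ for some $\varepsilon>0$. If there are infinitely many, as for C11 release/acquire, then Horn rules over clocks unconditionally need size $N^{2-o(1)}$. Arbitrary SAT encodings then take time $N^{2-o(1)}$ to generate, unless the unsatisfiability of branching programs can be certified exponentially faster than by exhaustive search. The lower bounds use an unbounded number of threads.
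\end{abstract}

\section{Introduction}
\label{section:introduction}

A bounded model checker for weak memory must describe to a solver all the executions that a memory model allows. The encoding of Alglave, Kroening and Tautschnig~\cite{AKT2013} does so with a cubic number of ordering constraints. Horn and Kroening~\cite{HK2015} lowered this to a quadratic number for a form of relaxed sequential consistency, by expressing the from-read axiom as a least upper bound. Their result leaves two questions. Is quadratic size the limit? And what happens for models, such as the release/acquire fragment of C11, whose coherence order need not be part of happens-before?

Later work has made the memory model an input of the tool~\cite{PFHM2018}, pruned the encoding by static analysis~\cite{GPFHM2019}, and moved the axioms into dedicated theory solvers~\cite{HSF2021,HMP2022}. To our knowledge, the worst-case size of a complete encoding has not been determined. More is known about checking a single execution. Acyclicity axioms on regular expressions can be checked by graph search~\cite{KLV2023}. For release/acquire, Tun\c{c} et al.~\cite{TACKMP2023} give an $O(Nk)$ algorithm for $k$ threads, and lower bounds from matrix multiplication with exponent $\omega/2$, or $3/2$ for combinatorial algorithms. These lower bounds do not apply to formulas, which may guess a certificate. Neither does the bound of Charron-Bost~\cite{C1991} on vector clocks, which concerns the representation of the entire happens-before relation.

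The answer turns on a distinction that is easily overlooked. Partial order constraints are usually solved by giving each event an integer \emph{clock}. We show that one and the same formula states irreflexivity when it is read over partial orders, and acyclicity when it is read over clocks (Proposition~\ref{prop:two}). The difference is visible in litmus tests. Release/acquire forbids the message-passing cycle, but it allows the cycle that runs through the same pattern twice with fresh threads and locations. We call such a cycle \emph{isolated}, and show that isolated cycles decide whether clocks cost a quadratic blow-up. Writing $\tO$ for $O$ up to polylogarithmic factors, we prove the following.

\begin{enumerate}
\item Every model with regular axioms has \emph{partial order encodings of size $O(N\log N)$}, and clocks suffice if all axioms are acyclicity axioms (Theorem~\ref{thm:upper}). The latter case includes the model of~\cite{HK2015}. The bound is optimal for uninterpreted values whenever the model allows all sequentially consistent executions (Theorem~\ref{thm:optimal}).
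\item For coherent models that forbid a star-free set of cycles, we prove an \emph{unconditional and decidable dichotomy} (Theorem~\ref{thm:dichotomy}) for consistency checks made of Horn rules over clocks. This class includes transitive closure rules and vector clocks. If no isolated cycle is longer than $k$, then size $\tO(N^{2-1/k})$ suffices, and there are complete SAT encodings of that size (Theorem~\ref{thm:subquadratic}). If there are infinitely many isolated cycles, then size $N^{2-o(1)}$ is necessary (Theorem~\ref{thm:horn}).
\item The same dichotomy governs the time needed to generate \emph{arbitrary SAT encodings}, under a hypothesis on certifying that branching programs are unsatisfiable (Theorem~\ref{thm:general}). Under its non-uniform version, it also governs their size. For C11 release/acquire the optimal exponent is then two for SAT, although it is one for partial orders.
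\end{enumerate}

Several ingredients are borrowed. Routing networks are a known way to check memory accesses in reductions from random-access machines~\cite{BCGT2013}. Short cycles are detected by the method of Alon, Yuster and Zwick~\cite{AYZ1997}. The lower bounds use circularly layered graphs as in~\cite{LVW2018}, a convexity argument in the style of Behrend~\cite{B1946}, and Razborov's approximation method~\cite{R1985}, which we adapt to recursive rules and clocks.

We first fix executions and encodings (Section~\ref{section:prelim}) and construct the partial order encoding (Section~\ref{section:po}). We then introduce isolated cycles (Section~\ref{section:isolated}) and prove the quadratic lower bounds (Section~\ref{section:lower}).

\section{Executions and encodings}
\label{section:prelim}

This section recalls the axiomatic view of weak memory~\cite{AMT2014}. We assume that loops have been unrolled and that memory locations are known statically.

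\begin{definition}[Program]
Fix a finite set of read, write and fence \defn{labels}, with at least one read and one write label. A \defn{program} is a set of $N$ labelled \defn{events}, partitioned into totally ordered \defn{threads}. Reads and writes are \defn{accesses}, and each access has a memory location. Each location has an \defn{initial write}, which is a thread on its own. Every event $e$ has a Boolean \defn{guard} variable $g_e$, and every access has a \defn{value} variable $v_e$ that ranges over a set $\bbV$ with at least three elements.
\end{definition}

Thread-local computations and the property under test are expressed by a separate formula over guards and values. That formula does not depend on the memory model, and we do not count it.

\begin{definition}[Execution]
An \defn{execution} consists of a set of \defn{executed} events that contains the initial writes, and two relations on this set. The relation $\rf$ leads to each read from exactly one write on the same location, its \defn{source}. The relation $\co$ is a union of strict total orders, one on the writes of each location, with the initial write first. The execution \defn{matches} an assignment to guards and values if the true guards are those of the executed events, and each executed read has the value of its source.
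\end{definition}

Let $\po$ be the strict thread order on executed events, $\imm$ its immediate successor relation, and $\poloc$ its restriction to accesses on the same location. Split $\rf$ into $\rfi$, within threads, and $\rfe$, between threads. We write $;$ for relational composition, $R^?$ for reflexive closure, and $[\lambda]$ for the identity on executed events with label $\lambda$. Finally, $\fr\deq\rf^{-1};\co$.

\begin{definition}[Regular model]
A \defn{regular relation} is built from $\imm$, $\poloc$, $\rfi$, $\rfe$, $\co$ and the $[\lambda]$ by union, composition, converse and transitive closure. A \defn{regular model} is a finite set of axioms $\irr(R)$ and $\acy(R)$ with $R$ regular. An execution is \defn{consistent} if it satisfies them.
\end{definition}

Axioms of this form are studied in~\cite{KLV2023}. The model is always fixed, and hidden constants may depend on it.

\begin{example}
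\label{ex:models}
\emph{Coherence} is $\acy(\poloc\cup\rf\cup\co\cup\fr)$. Sequential consistency (SC) is $\acy(\po\cup\rf\cup\co\cup\fr)$. The three axioms of~\cite{HK2015} amount to the same condition with $\rf$, $\co$ and $\fr$ restricted to synchronizing accesses. C11 release/acquire (RA) is $\irr(\hb;(\co\cup\fr)^?)$, where $\hb\deq(\po\cup\rf)^+$. It implies coherence, and it is weaker than the release/acquire semantics of~\cite{HK2015}. Strong release/acquire (SRA)~\cite{LGV2016} adds $\acy(\po\cup\rf\cup\co)$.
\end{example}

\begin{definition}[Encoding]
Consider quantifier-free formulas whose atoms are Boolean variables, equalities between variables over $\bbV$, and comparisons $c\preceq c'$ between \defn{order variables}. In a \defn{partial order formula}, a solution may interpret the order variables in any partially ordered set. In a \defn{clock formula} they range over the integers and are called \defn{clocks}. A \defn{SAT formula} has only Boolean variables; here $\bbV$ is finite and values are written in binary. The \defn{size} of a formula is its number of symbols. A formula \defn{encodes} a program if an assignment to guards and values extends to a solution exactly when it is matched by a consistent execution.
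\end{definition}

\begin{proposition}[Bit-blasting]
\label{prop:blast}
For finite $\bbV$, a clock encoding of size $s$ gives a SAT encoding of size $O(s\log s)$, and a partial order encoding of size $s$ gives one of size $O(s^2)$.
\end{proposition}
\begin{proof}
A solution uses at most $s$ elements of the order. A total order of this size embeds into the numbers with $\lceil\log_2 s\rceil$ bits. A partial order embeds into the $s$-bit vectors under inclusion, by mapping each element to its down-set. Replace each atom by the corresponding comparison. \qed
\end{proof}

\section{Partial order encodings}
\label{section:po}

The encodings in~\cite{AKT2013,HK2015} contain a constraint for each pair of a read and a write on the same location. We avoid such pairs by letting the solver permute the accesses on each location. Recall that, for $n$ a power of two, the Bene\v{s} network~\cite{B1964} consists of $O(n\log n)$ switches, each of which either exchanges two wires or not, and realizes every permutation of $n$ wires.

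\begin{proposition}[Choice of an execution]
\label{prop:choice}
There is a formula $\Phi_0$ of size $O(N\log N)$ with the following property, both over partial orders and over clocks. Every solution determines an execution that matches its guards and values, and every execution, with any assignment that it matches, arises in this way.
\end{proposition}
\begin{proof}
Name the threads by a strictly increasing chain of order variables, and assert the guards of the initial writes. For each location, feed its non-initial accesses into a Bene\v{s} network, padded with dummy accesses that are never executed. Each wire carries a guard, a bit that distinguishes reads from writes, a value and a thread name. Each switch has a Boolean variable and a constant-size constraint. Call the outputs \emph{slots} $1,2,\ldots$, and put the initial write into slot $0$.

Let $\co$ order the executed writes by their slots, and let the source of an executed read be the nearest executed write in an earlier slot. Introduce variables for the value and the thread name of the last executed write in slots $0,\ldots,i$. They are defined from those for $i-1$ by a constant-size constraint. Require an executed read in slot $i$ to have this value.

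Every solution thus gives a matching execution. Conversely, given an execution, list the writes on each location in $\co$ order, each followed by its readers, and put the remaining accesses last. \qed
\end{proof}

Derived relations can have quadratically many pairs, so we represent them by paths.

\begin{definition}[Guarded graph]
A \defn{guarded graph} is a directed graph with an \defn{entry} $e^-$ and an \defn{exit} $e^+$ for each event $e$, whose edges carry constant-size conditions. An edge is \defn{active} if its condition holds. The graph \defn{presents} $R$ if $(e,e')\in R$ exactly when there is an active path from $e^-$ to $e'^+$.
\end{definition}

\begin{proposition}[Small presentations]
\label{prop:graph}
For every regular relation $R$, there is a guarded graph of size $O(N\log N)$ that presents $R$ in all solutions of $\Phi_0$.
\end{proposition}
\begin{proof}
For $[\lambda]$, join $e^-$ to $e^+$ under condition $g_e$ whenever $e$ has label $\lambda$.

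The other basic relations use a chain. Given positions $0,\ldots,m$, each with an entry and an exit, add nodes $n_1,\ldots,n_m$. Add an \emph{entering} edge from entry $i$ to $n_{i+1}$, a \emph{passing} edge from $n_i$ to $n_{i+1}$, and a \emph{leaving} edge from $n_i$ to exit $i$, wherever these nodes exist. Their conditions refer to position $i$, as follows.
\begin{itemize}
\item For $\imm$, the positions are the events of a thread. We enter and leave at executed events, and pass only the others.
\item For $\poloc$, the positions are the accesses of a thread on one location. We enter and leave at executed events, and pass all.
\item For $\co$, the positions are the slots of a location. We enter and leave at executed writes, and pass all.
\item For $\rfi$ and $\rfe$, the positions are again slots. We enter at executed writes and pass all other slots. We leave at executed reads whose thread name is, respectively is not, that of the last executed write.
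\end{itemize}
In the last two cases, connect the entries of events to the entries of slots by a copy of the Bene\v{s} network, with four conditional edges per switch. Connect the exits by a reversed copy. The initial write is connected to slot $0$ directly.

The operations are handled on disjoint copies of the graphs. For a union, join new entries and exits to those of both graphs. For a composition, join each exit of the first graph to the corresponding entry of the second. For a converse, reverse the edges and exchange entries with exits. For a transitive closure, join each $e^+$ to $e^-$. Each operation adds $O(N)$ unconditional edges. \qed
\end{proof}

Given a guarded graph that presents $R$, take a new order variable $c_n$ for each node $n$ and define
\[
\Psi_R\;\deq\;\bigwedge_{n\xrightarrow{\gamma}n'}(\gamma\Rightarrow c_n\preceq c_{n'})\;\wedge\;\bigwedge_e\neg(c_{e^-}\preceq c_{e^+}).
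\]

\begin{proposition}[Two readings of one formula]
\label{prop:two}
Fix the truth values of the edge conditions. Then $\Psi_R$ is satisfiable over partial orders exactly if $R$ is irreflexive, and over clocks exactly if $R$ is acyclic.
\end{proposition}
\begin{proof}
If $(e,e')\in R$, then $c_{e^-}\preceq c_{e'^+}$ in every solution, so $e\neq e'$. Conversely, if $R$ is irreflexive, let $c_n$ be the set of nodes with a possibly empty active path to $n$. These sets, ordered by inclusion, form a solution.

Over clocks, $(e,e')\in R$ gives $c_{e^-}\le c_{e'^+}<c_{e'^-}$, so $R$ is acyclic. Conversely, let $R$ be acyclic and add the edges $e^+\to e^-$ to the active graph. No added edge lies on a cycle. Numbering the strongly connected components in topological order therefore gives a solution. \qed
\end{proof}

\begin{theorem}[Quasilinear weak memory encoding]
\label{thm:upper}
Every regular model has partial order encodings of size $O(N\log N)$ and SAT encodings of size $\tO(N^2)$. If all its axioms are acyclicity axioms, it has clock encodings of size $O(N\log N)$ and SAT encodings of size $O(N\log^2N)$. Each can be generated in time quasilinear in its size bound.
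\end{theorem}
\begin{proof}
Over partial orders, conjoin $\Phi_0$ with $\Psi_R$ for each axiom $\irr(R)$, and with $\Psi_{R^+}$ for each axiom $\acy(R)$. The new order variables of different conjuncts can be interpreted in disjoint parts of one partial order. Over clocks, use $\Psi_R$ for $\acy(R)$. Now apply Propositions~\ref{prop:blast}--\ref{prop:two}. \qed
\end{proof}

\begin{remark}
Static relations with $O(N)$ pairs, such as the pairing of the two halves of a read-modify-write, can be added as basic relations without changing the bounds. The inter-thread parts of $\co$ and $\fr$ cost one more factor $\log N$: take the union over the bits in which the two thread numbers can differ.
\end{remark}

\begin{theorem}[Optimality]
\label{thm:optimal}
If $\bbV$ is infinite and the model allows all SC executions, then some programs need partial order and clock encodings of size $\Omega(N\log N)$.
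\end{theorem}
\begin{proof}
Take one location with $n$ non-initial writes and $n$ reads, each in its own thread. All its executions are SC. Make all guards true and give all writes distinct values. For each map $f$ from the reads to the non-initial writes, there is a solution $\sigma_f$ in which each read $r$ has the value of $f(r)$.

Suppose that $f\neq f'$ and that $\sigma_f$ and $\sigma_{f'}$ satisfy the same atoms. Fix an injection $\iota\colon\bbV^2\to\bbV$. Change $\sigma_f$ by giving each variable $v$ over $\bbV$ the value $\iota(\sigma_f(v),\sigma_{f'}(v))$. This preserves all atoms, so it is a solution. But a read on which $f$ and $f'$ differ now has a value that no write has, a contradiction. Hence the $n^n$ solutions satisfy different sets of atoms, and there are at least $n\log_2n$ atoms. \qed
\end{proof}

\section{Isolated cycles}
\label{section:isolated}

For clocks and SAT, Theorem~\ref{thm:upper} leaves a gap between exponents one and two. The syntax of the axioms cannot settle it, because an irreflexivity axiom may be an acyclicity axiom in disguise. We therefore describe models by their forbidden cycles. As in the work of Shasha and Snir~\cite{SS1988} and in litmus testing~\cite{AMT2014}, these cycles alternate between thread order and communication.

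The \emph{timestamp} of a write is its position in $\co$, and that of a read is the timestamp of its source. Let $\ow\deq(\co\cup\fr);\rfe^?$, for `overwritten'. Thus $(e,e')\in\ow$ exactly if $e$ and $e'$ are on the same location, $e$ has the smaller timestamp, and $e'$ is a write or reads from another thread. The relations $\rfe$ and $\ow$ are disjoint, and their union is $(\rfe\cup\co\cup\fr)^+$. For a set $F$ of fence labels, let $\po_F$ contain the pairs of accesses in $\po$ such that $F$ is exactly the set of labels of the executed fences between them. All these relations are regular.

\begin{definition}[Link]
A \defn{link} is a tuple $(F,\mu,r,\lambda)$ where $F$ is a set of fence labels, $\mu$ and $\lambda$ are access labels, and $r\in\{\rfe,\ow\}$. If $r=\rfe$, then $\mu$ must be a write label and $\lambda$ a read label. The link denotes $\po_F;[\mu];r;[\lambda]$. A nonempty word of links denotes the composition of its letters. It \defn{occurs} in an execution if this composition contains a pair $(e,e)$.
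\end{definition}

\begin{definition}[Cycle model]
A \defn{cycle model} is a star-free regular language $L$ of nonempty words of links that is closed under rotation. An execution is consistent if it is coherent and no word of $L$ occurs in it. A word $u$ is an \defn{isolated cycle} if $u\in L$ and $u^j\notin L$ for all $j\ge2$.
\end{definition}

Star-freeness excludes counting modulo a number. We use it in the form that the powers of each element of the syntactic monoid are eventually constant~\cite{S1965}. Every cycle model is a regular model.

\begin{example}
Under coherence, $\rfi\subseteq\po$. A cycle in $\po\cup\rf\cup\co\cup\fr$ then splits into maximal runs of $\po$ edges and runs of other edges, and so it spells a word of links. Hence SC is the set of all nonempty words. TSO consists of the words in which no link that ends in a write is followed, cyclically, by a link with $F=\emptyset$ and a read label $\mu$. Both sets are closed under powers, so they have no isolated cycles.
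\end{example}

\begin{example}
\label{ex:ra}
RA consists of the words with at most one $\ow$ link. SRA also contains the words in which every $\ow$ link has a write label $\mu$. For a read label $\mathsf R$ and a write label $\mathsf W$, let
\[
u_k\deq(\emptyset,\mathsf W,\rfe,\mathsf R)^{k-1}\,(\emptyset,\mathsf R,\ow,\mathsf W).
\]
Then $u_1^2$ is store buffering, $u_2$ is message passing, and $u_k$ passes a message through $k$ threads. Every $u_k$ is isolated in both RA and SRA.
\end{example}

The next proposition shows that everything except the isolated cycles can be expressed by acyclicity.

\begin{proposition}[Normal form]
\label{prop:normal}
The isolated cycles of a cycle model form a regular language that is computable from the model. There are finitely many relations $R_g$, built from links by union, composition and transitive closure, such that an execution is consistent exactly if it is coherent, every $R_g$ is acyclic, and no isolated cycle occurs.
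\end{proposition}
\begin{proof}
Let $\varphi$ be the syntactic morphism of $L$. Whether $u$ is isolated can be read off from $\varphi(u)$, which proves the first claim.

For each idempotent $g\in\varphi(L)$, let $K_g$ be the regular set of nonempty words with image $g$, and let $R_g$ be the union of the relations they denote. Then $K_g\subseteq L$, and $K_g$ is closed under concatenation. So $R_g$ is transitive, and it is acyclic exactly if no word of $K_g$ occurs. The stated conditions are therefore necessary.

Conversely, suppose that $u\in L$ occurs. Then all its powers occur. If infinitely many of them are in $L$, then one is in some $K_g$, since $\varphi(u^j)$ is idempotent for all large $j$. Otherwise the largest power of $u$ in $L$ is isolated. \qed
\end{proof}

A strongly superlinear lower bound for unrestricted SAT encodings would be a circuit lower bound for a problem in P. To obtain an unconditional classification, we single out a common way of stating consistency.

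\begin{definition}[Horn check]
A \defn{restriction} of an execution $X$ is obtained by deleting non-initial accesses so that every remaining read keeps its source. A \defn{Horn rule} has the form $h_1\wedge\dots\wedge h_m\Rightarrow h$ with $m\ge0$. Each premise is a guard or an auxiliary Boolean variable. The head is an auxiliary Boolean variable, $\false$, $c\preceq c'$ or $\neg(c\preceq c')$. A \defn{Horn check} for $X$ is a set of rules that, with the guards set according to any restriction of $X$, is satisfiable exactly if that restriction is consistent. A model \defn{has Horn checks of size $f(N)$} if every execution with at most $N$ events has one.
\end{definition}

A Horn check is read either over partial orders or over clocks. Its rules may be recursive, and they may depend on $X$ in an arbitrary way. Suppose that an encoding states consistency by Horn rules whose premises may also say that two executed events are related by $\po$, $\rf$, $\co$ or $\fr$. On the restrictions of $X$, each such premise is false or a conjunction of two guards, so the encoding specializes to a Horn check. Lower bounds for Horn checks thus cover any combination of rules for derived relations and transitive closures, scalar clocks, and inequalities between components of vector clocks.

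For the upper bound, call a relation a \emph{key relation} if it has the form $\{(e,e')\mid\alpha(e)=\beta(e')\}$ for partial functions $\alpha$ and $\beta$.

\begin{proposition}[Key decomposition]
\label{prop:key}
In an execution $X$, each of $\po_F$, $\poloc$, $\rf$, $\rfe$, $\co$, $\fr$ and $\ow$ is a union of $O(\log N)$ key relations, which can be computed in time $\tO(N)$. In a restriction of $X$, each consists of those of its pairs in $X$ whose two events remain.
\end{proposition}
\begin{proof}
For $\rf$ and $\rfe$, the key is the source. The other relations compare two numbers $i<j$, which are positions in a thread or timestamps on a location. Split the pairs according to the highest bit $b$ in which $i$ and $j$ differ. Let $m$ be $j$ with all bits below $b$ cleared. Then $i<m\le j$, and given $b$, either of $i$ and $j$ determines $m$. Take as key $m$ together with the thread or location, where $\alpha$ requires bit $b$ to be $0$ and $\beta$ requires it to be $1$. Conditions on a single event go into the domains of $\alpha$ and $\beta$. For $\po_F$, split further according to the sets of fence labels at positions in $(i,m)$ and in $[m,j)$. The last claim holds because a restriction keeps fences, sources and the relative order of timestamps. \qed
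\end{proof}

On the restrictions of $X$, a key relation is presented by the edges $e^-\to\alpha(e)$ and $\beta(e)\to e^+$, each with condition $g_e$. The constructions in Proposition~\ref{prop:graph} add only unconditional edges. So for $R$ built from the above relations and the $[\lambda]$, the formula $\Psi_R$ becomes a set of Horn rules of size $O(N\log N)$. Proposition~\ref{prop:two} gives the following.

\begin{corollary}
\label{cor:hornpo}
Every cycle model has Horn checks of size $O(N\log N)$ over partial orders.
\end{corollary}

\begin{theorem}[Subquadratic encodings]
\label{thm:subquadratic}
Let $k\ge1$, and suppose that a cycle model has no isolated cycle longer than $k$. Then it has Horn checks over clocks of size $\tO(N^{2-1/k})$, and SAT encodings that can be generated in time $\tO(N^{2-1/k})$. If $k=1$, it has clock encodings of size $O(N\log N)$.
\end{theorem}
\begin{proof}
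No word of length one occurs in a coherent execution, so the last claim follows from Proposition~\ref{prop:normal} and Theorem~\ref{thm:upper}.

For the Horn checks, fix $X$. Coherence and the acyclicity of the $R_g$ are stated by formulas $\Psi_R$ as above. It remains to exclude finitely many words. For a word of length $j\le k$, Proposition~\ref{prop:key} leaves $O(\log^{2j}N)$ compositions of $2j$ key relations $(\alpha_i,\beta_i)$, indexed modulo $2j$. For each composition, form a multigraph whose $i$th layer is the set of keys of the $i$th relation. Each event $e$ gives an edge from $\beta_i(e)$ to $\alpha_{i+1}(e)$ with condition $g_e$, if both are defined. We must derive $\false$ exactly when there is an active cycle of length $2j$.

The graph has $m=O(N)$ edges. Following~\cite{AYZ1997}, call a vertex heavy if its out-degree exceeds $\Delta=\lceil m^{1/j}\rceil$. For each of the at most $m/\Delta$ heavy vertices, $O(m)$ rules propagate reachability once around the layers and derive $\false$ on return. At most $m\Delta^{j-1}$ paths of length $j$ avoid heavy vertices. For each such path, say from $x$ to $y$, derive a variable $p_{xy}$ from its guards and add the rule $p_{xy}\wedge p_{yx}\Rightarrow\false$. The total size is $O(m^{2-1/j})$.

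For the SAT encoding, bit-blast $\Phi_0$. From its guards and switches, a deterministic algorithm reconstructs the execution and builds the check above. It then decides the check by unit propagation and a search for strongly connected components. This takes time $T=\tO(N^{2-1/k})$. A computation of $T$ steps on a random-access machine with $O(\log T)$-bit words is described by a SAT formula that can be generated in time $\tO(T)$~\cite{GS1989,C1988}. Conjoin this formula. \qed
\end{proof}

\section{Quadratic lower bounds}
\label{section:lower}

We now show that long isolated cycles are expensive. An isolated cycle lets the model distinguish a closed walk that goes once around a layered graph from walks that go around several times.

\begin{definition}[Ring]
A \defn{$k$-ring} is a directed graph with vertex layers $V_0,\ldots,V_{k-1}$ whose edges lead from $V_i$ to $V_{i+1}$, indices taken modulo $k$. A cycle is \defn{short} if it has length $k$. The size of a ring is its number of vertices and edges.
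\end{definition}

A $k$-ring can be \emph{stretched} to a $k'$-ring for any $k'\ge k$, by replacing each vertex of $V_0$ with a path of $k'-k$ edges. This preserves the short cycles. When we pass to subsets of edges, the new edges are always kept.

\begin{proposition}[Rings as executions]
\label{prop:embed}
Let $u$ be an isolated cycle of length $k\ge2$, and let $G$ be a $k$-ring of size $m$. In time $\tO(m)$ one can construct a program with $O(m)$ events, an execution $X$ and values for its accesses, such that each set $H$ of edges of $G$ gives a restriction $X_H$ of $X$ with these properties:
\begin{enumerate}
\item each guard is either always true or says that one fixed edge is in $H$;
\item $X_H$ is the only coherent execution that matches its guards and these values;
\item $X_H$ is consistent exactly if $H$ contains no short cycle.
\end{enumerate}
\end{proposition}
\begin{proof}
Let the links of $u$ be $(F_i,\mu_i,r_i,\lambda_i)$ for $0\le i<k$. Each vertex in $V_i$ becomes a thread. This thread has an \emph{in-event} labelled $\lambda_{i-1}$ for each incoming edge, then one fence for each label in $F_i$, and then an \emph{out-event} labelled $\mu_i$ for each outgoing edge.

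Each edge from $V_i$ has its own location, with initial value $0$, which its out-event and in-event access. If $r_i=\rfe$, both have value $1$. If $r_i=\ow$, the out-event has value $1$ and the in-event has value $2$. In that case, for each of the two that is a read, we add a thread with a single write of its value. We also add an \emph{observer} thread that reads $1$ and then $2$.

In $X$ all events are executed, reads have the source with their value, and $\co$ follows the values. To obtain $X_H$, delete the non-initial accesses on the locations of edges outside $H$. This gives (1). The execution $X_H$ is coherent, since its only $\poloc$ pairs are those of the observers. The values force $\rf$, and under coherence the observers force $\co$. This gives (2).

For (3), consider an occurrence of a word. It is a cyclic sequence of steps from $e_j$ to $e'_j$ in $\po$, and from $e'_j$ to $e_{j+1}$ in $\rfe\cup\ow$. Since $e'_j$ has a $\po$-predecessor, it is an in-event, an out-event or the second read of an observer. That read has no successor in $\rfe\cup\ow$. An in-event has the largest timestamp on its location, so its only possible successor is that read, which has no $\po$-successor. Hence every $e'_j$ is an out-event. So every $e_{j+1}$ lies in the thread of a vertex, and it must be the in-event of the same edge as $e'_j$.

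Occurrences therefore correspond exactly to closed walks in $H$. The step through a vertex of $V_i$ belongs to the $i$th link of $u$ and to no other link. Thus the words that occur are the rotations of those $u^j$ for which $H$ has a closed walk of length $jk$. As $u$ is isolated, such a word is in $L$ exactly if $j=1$. \qed
\end{proof}

We next need a ring with almost quadratically many short cycles, whose edges reveal, piece by piece, which cycle is being followed. This ring is only a tool here, and we claim no priority for it.

Let $[M]\deq\{0,\ldots,M-1\}$ and $t,\ell\ge1$. The ring $G(t,\ell,M)$ has layers $(j,i)$ for $0\le j\le\ell$ and $1\le i\le t$, in lexicographic order. The layers with first component $j$ form \emph{round} $j$. Each layer has a vertex $(p,w)$ for every \emph{position} $p\in\{0,\ldots,(\ell+1)M\}^t$ and every $w\in\{0,\ldots,t\ell M^2\}$, except that $w=0$ in the first layer. Let $\mathbf e_i$ be the $i$th unit vector. For each $d\in[M]$, the vertex $(p,w)$ of layer $(j,i)$ has an edge to the following vertex of the next layer, if it exists:
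\[
\begin{array}{ll}
(p+d\,\mathbf e_i,\;w+d^2)&\quad\text{if $j<\ell$ and $p_i-jd\in[M]$,}\\[2pt]
(p-\ell d\,\mathbf e_i,\;w-\ell d^2)&\quad\text{if $j=\ell$.}
\end{array}
\]
An edge of the first kind \emph{shows} the pair $(p_i-jd,\,d)$. For fixed $t$, the ring has size $O(\ell^{t+2}M^{t+3})$.

\begin{proposition}[Short cycles are progressions]
\label{prop:ring}
The short cycles of $G(t,\ell,M)$ correspond bijectively to the pairs $(a,b)\in[M]^t\times[M]^t$. The cycle of $(a,b)$ enters round $j$ at position $a+jb$. For $j<\ell$, its edge from layer $(j,i)$ shows $(a_i,b_i)$.
\end{proposition}
\begin{proof}
Starting at $(a,0)$ and taking $d=b_i$ in every layer $(j,i)$ gives such a cycle. Conversely, let a short cycle start at $(a,0)$ and take $d_{j,i}$ in layer $(j,i)$. The conditions in round $0$ give $a\in[M]^t$. Put $b_i=d_{\ell,i}$. Since the cycle closes,
\[
\sum_{j<\ell}d_{j,i}=\ell b_i\quad\text{for each $i$,}\qquad\sum_i\sum_{j<\ell}d_{j,i}^2=\ell\sum_ib_i^2 .
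\]
Hence $\sum_i\sum_{j<\ell}(d_{j,i}-b_i)^2=0$, so $d_{j,i}=b_i$ throughout. \qed
\end{proof}

For the unconditional bound, fix $\ell=t\ge5$ and put $Q=M^t$. A \emph{point} is a pair $(j,p)$ of a round $j<t$ and a position. Let $U$ be the set of points, so $|U|\ge Q$. A \emph{line} is a set $\{(j,a+jb)\mid0\le j<t\}$ with $a,b\in[M]^t$. There are $Q^2$ lines. Each point lies on at most $Q$ of them, and two distinct points lie on at most one. Detecting a line is a variant of Andreev's function, see~\cite{AB1987}. We have to show that neither recursion nor clocks help with it.

\begin{proposition}[Detecting lines]
\label{prop:lines}
Consider Horn rules over clocks with guards $y_\pi$ for $\pi\in U$. Suppose that for every $Y\subseteq U$, with $y_\pi$ true exactly for $\pi\in Y$, the rules are unsatisfiable exactly if $Y$ contains a line. Then their size is $\Omega(Q^{2-8/t})$ as $M\to\infty$.
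\end{proposition}
\begin{proof}
We treat $\true$ and $\false$ as variables. At the cost of a constant factor, every rule is a \emph{Boolean rule} $h_1\wedge h_2\Rightarrow h$, or has the form $h\Rightarrow c\le c'$ or $h\Rightarrow c<c'$. On input $Y$, a comparison is \emph{active} if its premise is derivable from $\true$ and the true guards. The rules are unsatisfiable exactly if $\false$ is derivable, or there is a cycle of active comparisons of which at least one is strict.

For each clock $c$, introduce Boolean variables $W_c$ and $Z_c$, and add the Boolean rules
\[
\begin{array}{ll}
h\wedge W_{c'}\Rightarrow W_c&\quad\text{for each rule $h\Rightarrow c\le c'$,}\\
h\wedge Z_{c'}\Rightarrow W_c&\quad\text{for each rule $h\Rightarrow c<c'$,}\\
W_c\wedge\true\Rightarrow\false&\quad\text{for each clock $c$.}
\end{array}
\]
Let $s$ be the total number of Boolean rules and $z=\lceil Q^{4/t}\rceil$. It suffices to derive a contradiction, for large $M$, from
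\begin{equation}
\label{eq:small}
2z^2s+zQ<Q^2.
\end{equation}

\emph{Approximation.} Let $\mathcal D$ consist of $U$ and its subsets with at most $z$ points. This family is closed under intersection. So for each map $\zeta$ from clocks to $\mathcal D$, there is a least map $A_\zeta$ from Boolean variables to $\mathcal D$ with
\[
A_\zeta(\true)=U,\qquad A_\zeta(y_\pi)=\{\pi\},\qquad A_\zeta(Z_c)=\zeta(c),
\]
and $A_\zeta(h)\supseteq A_\zeta(h_1)\cap A_\zeta(h_2)$ for every Boolean rule. It is monotone in $\zeta$. Put $\zeta_0(c)=U$, $A_i=A_{\zeta_i}$ and $\zeta_{i+1}(c)=A_i(W_c)$. The maps $A_i$ decrease, so they stabilize at some $A=A_\zeta$ with $\zeta(c)=A(W_c)$ for all $c$.

\emph{Lines force $A(\false)=U$.} Let $B(h)$ be the first set other than $U$ in the sequence $A_0(h)\supseteq A_1(h)\supseteq\cdots$, or $\emptyset$ if there is none. For each Boolean rule, at most $2z^2$ lines contain two points of $B(h_1)\cup B(h_2)$. At most $zQ$ lines meet $B(\false)$. By~\eqref{eq:small}, some line $C$ does none of these things.

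Let $S_i$ be the set of variables $h$ such that $A_i(h)$ meets $C$. We claim that $S_i$ is closed under the Boolean rules. Let both premises $h_1,h_2$ of a rule be in $S_i$. If one of $A_i(h_1)$ and $A_i(h_2)$ is $U$, their intersection is the other and meets $C$. Otherwise both lie in $B(h_1)\cup B(h_2)$, so they contain the same point of $C$. This proves the claim. Hence $S_i$ contains every variable that is derivable on input $C$.

On this input the original rules are unsatisfiable. If they derive $\false$, then $\false\in S_i$ for all $i$. Otherwise, take a cycle of active comparisons with a strict one. Suppose that $Z_c\in S_i$ for all clocks $c$ on it, as is the case for $i=0$. Going backwards along the cycle from the strict comparisons gives $W_c\in S_i$ for all these clocks, and hence $Z_c\in S_{i+1}$. By induction, again $\false\in S_i$ for all $i$. So $A(\false)$ meets $C$. Since $C$ avoids $B(\false)$, we conclude that $A(\false)=U$.

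\emph{A random input forces $A(\false)\neq U$.} Compute $A=A_\zeta$ from its prescribed values, with all other sets initially empty. While some rule has a point in the sets of both premises but not in the set of its head, add that one point. When a set reaches $z+1$ points, \emph{record} it and replace it by $U$. At most $s<Q^2$ sets are recorded.

Put each point into $Y$ independently with probability $\rho=Q^{-3/t}$. The probability that $Y$ contains a line is at most $Q^2\rho^t=1/Q$. The probability that $Y$ is empty or misses a recorded set is at most $(s+1)\exp(-\rho z)\le Q^2\exp(-Q^{1/t})$. For large $M$, we can therefore fix a nonempty $Y$ that contains no line and meets every recorded set.

Let $K$ be the set of clocks $c$ such that $\zeta(c)$ meets $Y$. By induction along the computation, every variable whose current set meets $Y$ is derivable from $\true$, the $y_\pi$ with $\pi\in Y$, and the $Z_c$ with $c\in K$. Indeed, the addition of a point of $Y$ is justified by its rule, and a set is replaced by $U$ only when it already meets $Y$.

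For $c\in K$, the set $A(W_c)=\zeta(c)$ meets $Y$, so $W_c$ is derivable in this way. Thus a chain of active comparisons, the last of them strict, leads from $c$ to a clock in $K$. But the original rules have a solution on input $Y$, and a clock of $K$ with the largest value in that solution has no such chain. So $K$ is empty, and no $W_c$ is derivable. The original rules do not derive $\false$ either. Hence $A(\false)$ misses $Y$ and is not $U$, a contradiction. \qed
\end{proof}

\begin{theorem}[Lower bound for clocks]
\label{thm:horn}
Let $t\ge5$. If a cycle model has an isolated cycle of length at least $t(t+1)$, then its Horn checks over clocks need size $\Omega(N^{2-14/(t+3)})$. If it has infinitely many isolated cycles, they need size $N^{2-o(1)}$.
\end{theorem}
\begin{proof}
For $Y\subseteq U$, let $H(Y)$ contain all edges of $G(t,t,M)$ except those that leave a vertex $(p,w)$ of a layer $(j,1)$ with $j<t$ and $(j,p)\notin Y$. By Proposition~\ref{prop:ring}, $H(Y)$ contains a short cycle exactly if $Y$ contains a line.

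Stretch the ring to the length of the isolated cycle and apply Proposition~\ref{prop:embed}. This gives an execution $X$ with $N=O(M^{t+3})$ events. In $X_{H(Y)}$, every guard is true or equal to some $y_\pi$. A Horn check for $X$ therefore yields rules as in Proposition~\ref{prop:lines}. Its size is $\Omega(M^{2t-8})=\Omega(N^{2-14/(t+3)})$. If there are infinitely many isolated cycles, this holds for every $t$. \qed
\end{proof}

Together with Corollary~\ref{cor:hornpo}, this is an almost quadratic separation between two interpretations of the same syntax.

We turn to unrestricted encodings. A \emph{branching program} is a directed acyclic graph with a start node, accepting and rejecting sinks, and inner nodes that branch on one of $n$ Boolean variables. It is \emph{unsatisfiable} if it accepts no assignment.

\begin{definition}[Branching program hypothesis]
\label{def:hyp}
The \defn{nondeterministic branching program hypothesis} states that, for every $\delta>0$, the unsatisfiable branching programs with $n$ variables and $S\ge n$ nodes cannot be recognized in nondeterministic time $2^{(1-\delta)n}S^{O(1)}$. Its \defn{non-uniform} version excludes nondeterministic circuits of that size.
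\end{definition}

This combines the use of branching programs in~\cite{AHVW2016} with the use of nondeterminism in~\cite{CGIMPS2016}. We deliberately assume nothing about CNF formulas of fixed width, in view of the recently announced refutations of the exponential time hypothesis. As noted in~\cite{MIT2026}, those leave open such a speed-up even for CNF formulas of unbounded width, which are a special case of branching programs.

\begin{theorem}[Lower bound for all SAT encodings]
\label{thm:general}
Let a cycle model have infinitely many isolated cycles, and let $0<\varepsilon<1$. If its SAT encodings can be generated in time $O(N^{2-\varepsilon})$, then the hypothesis of Definition~\ref{def:hyp} fails. If it has SAT encodings of size $O(N^{2-\varepsilon})$, however they are obtained, then the non-uniform version fails.
\end{theorem}
\begin{proof}
Fix $t\ge12/\varepsilon$. Let $\ell=S$ and $M=2^{\lceil n/(2t)\rceil}$. Regard an assignment, padded if necessary, as a pair $(a,b)\in[M]^t\times[M]^t$, and call the bits of $(a_i,b_i)$ \emph{block} $i$. Form a ring $G$ with vertices $(x,q)$, where $x$ is a vertex of $G(t,\ell,M)$ and $q\in[S]$. It has an edge from $(x,q)$ to $(x',q')$ for every edge from $x$ to $x'$ and all $q,q'$. This ring depends only on $n$ and $S$.

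A branching program $B$ with nodes $[S]$ selects a set $H_B$ of edges. Consider an edge from layer $(j,i)$ with $j<\ell$. If $q$ queries a bit of block $i$, select the edge when $q'$ is the successor of $q$ according to the pair that the edge shows. Otherwise, select it when $q'=q$. In the first layer, require in addition that $q$ is the start node. In round $\ell$, select the edges for which $q$ is an accepting sink.

A short cycle in $H_B$ projects to the cycle of some $(a,b)$. By Proposition~\ref{prop:ring}, its second component follows the run of $B$ on $(a,b)$. Each of the first $\ell$ rounds advances this run by at least one step, until it reaches a sink. Conversely, an accepting run lifts the cycle of its assignment to $H_B$. So $H_B$ contains a short cycle exactly if $B$ is satisfiable.

The isolated cycles form an infinite regular language. By pumping, we can write down one whose length is at least the number of layers of $G$ and exceeds it by $O(1)$. Stretch $G$ accordingly and apply Proposition~\ref{prop:embed}. The resulting program has
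\[
N=M^{t+3}S^{O(1)}=2^{(1+3/t)n/2}S^{O(1)}
\]
events. In its encoding, fix the guards and values to those of $X_{H_B}$. By parts (2) and (3) of Proposition~\ref{prop:embed}, the remaining formula is satisfiable exactly if $B$ is unsatisfiable. Generate the formula, guess a solution and verify it. Since $(1+3/t)(1-\varepsilon/2)\le1-\varepsilon/4$, this takes time $2^{(1-\varepsilon/4)n}S^{O(1)}$.

For the second claim, the encoding depends only on $n$ and $S$, so it can be built into a circuit. Each guard is computed from the description of $B$ by $S^{O(1)}$ gates. \qed
\end{proof}

By Proposition~\ref{prop:blast}, the theorem also applies to arbitrary clock encodings over a finite set of values. Both lower bounds extend beyond cycle models.

\begin{corollary}
The $N^{2-o(1)}$ bound of Theorem~\ref{thm:horn} and the conclusions of Theorem~\ref{thm:general} hold for every model that, on fence-free programs with some fixed read label and write label, allows all SRA-consistent executions and only RA-consistent ones. This includes RC11~\cite{LVKHD2017}.
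\end{corollary}
\begin{proof}
Use the cycles $u_k$ of Example~\ref{ex:ra}, and the same two labels for all events. By Proposition~\ref{prop:embed}, RA and SRA agree on every $X_H$, so the model agrees with both. It allows only coherent executions of these programs. The two proofs use nothing else. \qed
\end{proof}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
For a cycle model, the following conditions are equivalent, and it is decidable whether they hold:
\begin{enumerate}
\item it has finitely many isolated cycles;
\item it has Horn checks over clocks of size $O(N^{2-\varepsilon})$ for some $\varepsilon>0$.
\end{enumerate}
They imply that SAT encodings can be generated in time $O(N^{2-\varepsilon})$ for some $\varepsilon>0$. Under the nondeterministic branching program hypothesis, the converse holds as well.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{thm:subquadratic}, \ref{thm:horn} and~\ref{thm:general}. By Proposition~\ref{prop:normal}, condition (1) is the finiteness of a computable regular language. \qed
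\end{proof}

\section{Concluding remarks}
\label{section:concl}

Over partial orders, all regular memory models have encodings of size $O(N\log N)$. Over clocks and bits, the cost of a cycle model is governed by its isolated cycles. SC and TSO have none and remain quasilinear. Release/acquire has infinitely many, and its exponent is two: unconditionally for Horn checks over clocks, and under Definition~\ref{def:hyp} for all SAT encodings.

These results concern worst-case size and not solving time. A smaller encoding need not have shorter refutations~\cite{HHK2015}, and we have not evaluated ours experimentally. The lower bounds use many threads, and they do not cover full linear arithmetic or wide bit-vectors. For a longest isolated cycle of length $k$, the exponent of Horn checks over clocks lies between $2-O(1/\sqrt k)$ and $2-1/k$, and its exact value remains open. It also remains to classify models whose axioms intersect derived relations.

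\end{document}
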